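# The Qualification of Nyström Subsampling: A Sharp Saturation Bound for Vector-Valued Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much smoothness Nyström ridge regression with Hilbert-space-valued outputs can exploit when the number of uniformly drawn centres is tuned together with the ridge parameter. Known guarantees stop improving at the source exponent $r=1/2$, where full kernel ridge regression saturates. We show that, over the class of kernels with eigenvalues of order $i^{-b}$, $b>1$, and with leverage of the same order at all inputs, the exact limit is $r=3/2-1/b$.

For every kernel in this class, every nonzero target in the hypothesis space, and bounded outputs with nondegenerate noise, the $L^2$ error is at least of order $n^{-(2b-1)/(4b-1)}$ in probability. This holds even if an oracle chooses among nested subsamples and takes the ridge parameter from a large finite grid. Conversely, for every $b>1$ we construct a kernel and an input distribution in the class for which the estimator attains the minimax rate for all $0<r<3/2-1/b$, and attains the lower bound for all $r>3/2-1/b$. The threshold comes from the birthday paradox among the centres.

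## 1. Introduction

Many learning problems, among them the restoration of signals and images, call for the prediction of a whole function. Kernel ridge regression (KRR) in a vector-valued reproducing kernel Hilbert space (vRKHS) handles such outputs. Nyström subsampling makes it affordable by restricting the estimator to kernel sections centred at $m$ of the $n$ inputs.

Suppose that the covariance eigenvalues decay like $i^{-b}$ and that the target satisfies a Hölder source condition with exponent $r$. The minimax $L^2$ error is then of order [2, 10]
$$\varepsilon_n(r)=n^{-\frac{2br+b}{4br+2b+2}}.$$

Rudi et al. [12] proved that the scalar Nyström estimator attains this rate for $r\le1/2$, and observed that $m$ itself acts as a regularization parameter. Gupta, Silmana and Sivananthan [3] treated infinite-dimensional outputs and source conditions given by an index function $\varphi$. They require $\sqrt t\,\varphi(t)$ to be covered by the qualification of Tikhonov regularization, which equals $1$. For Hölder conditions this again excludes $r>1/2$. Our aim is to find out how far that requirement can be relaxed for the same estimator.

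For full KRR with a Hölder continuous kernel it cannot be relaxed. Li et al. [6] proved that the error is at least of order $\varepsilon_n(1/2)$ however smooth the target is, and Meunier et al. [10] established this for vector-valued outputs. Lin and Cevher [7] remark, in discussing their upper bounds, that Nyström ridge regression saturates at the same point. But the lower bounds for KRR do not apply when $m$ is small. Amini [1] showed that spectral truncation can improve on KRR, although that method needs the leading eigenvectors of the full Gram matrix. Wang and Wang [14, Remark 2] describe lower bounds that account for the projection error as largely open.

The closest approximation results rely on separated centres. Wenzel [15] proved a saturation theorem for Sobolev kernels with quasi-uniform centres, at the order $m^{-b}$ that corresponds to $r=1/2$. Mao and Xu [9] proved lower bounds for linearized ReLU$^k$ networks in terms of the antipodal separation of the centres. They also point out that an antipodal pair reproduces a polynomial exactly. Random centres are not separated, and we show that cancellation between such pairs can change the learning rate.

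**Main Contributions.** We work with eigenvalues $\mu_i\asymp i^{-b}$ and *flat leverage* (Assumption 2). This is the regime in which uniform sampling agrees with leverage score sampling up to constants. It includes Matérn kernels on Lipschitz domains with densities bounded above and below.

(i) We prove an inverse inequality for $m$ independent centres. It implies that their span approximates no fixed nonzero function faster than $m^{-(2b-1)}$, in probability (Theorem 3.5).

(ii) For nonzero targets in the vRKHS and bounded outputs with nondegenerate noise, we deduce that the Nyström ridge estimator cannot beat
$$n^{-\frac{2b-1}{4b-1}}=\varepsilon_n\big(\tfrac32-\tfrac1b\big).$$
The bound holds simultaneously over nested subsamples and a grid of ridge parameters (Theorem 3.7).

(iii) For each $b>1$ we construct one kernel and input distribution for which the rate of [3] holds, in mean square, with the qualification $1$ replaced by any $p<2-1/b$. The bounds in (i) and (ii) are attained there up to constants (Theorem 4.4).

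In this example, subsampling beats grid-tuned full KRR by a power of $n$ for every $r>1/2$. The example is built for the purpose. Sharpness refers to the class of kernels, and we do not claim that Matérn kernels attain the bound.

Section 2 recalls the estimator. Section 3 contains the lower bounds, and Section 4 contains the example.

## 2. Kernel Methods and Nyström Approximations: Background

Let $\mathcal Y$ be a real separable Hilbert space, and let $(x_i,y_i)_{i\le n}$ be i.i.d. from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. Write $\rho_{\mathcal X}$ for the input marginal and $f_\rho(x)=\mathbb E[y\mid x]$ for the regression function. For scalar or $\mathcal Y$-valued functions, $\|\cdot\|_\rho$ is the $L^2(\rho_{\mathcal X})$ norm and $\|f\|_n^2=\frac1n\sum_i\|f(x_i)\|^2$. The Euclidean norm is $|\cdot|$.

### 2.1. The vRKHS

Let $k$ be a measurable scalar kernel with RKHS $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. The kernel $k\,\mathrm{Id}_{\mathcal Y}$ induces the vRKHS $\mathcal G\simeq\mathcal H\otimes\mathcal Y$. The covariance operators on $\mathcal H$ are
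$$C_{\mathcal X}=\mathbb E[\phi(x)\otimes\phi(x)],\qquad \widehat C_{\mathcal X}=\frac1n\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i).$$

### 2.2. The Nyström estimator

We shuffle the data once and use the first $m$ inputs as centres. Each subsample is then uniform, and the subsamples are nested. Since the data are i.i.d., we may take the centres to be $x_1,\dots,x_m$. Put
$$\mathcal H_m=\operatorname{span}\{\phi(x_1),\dots,\phi(x_m)\},\qquad \mathcal G_m=\mathcal H_m\otimes\mathcal Y,$$
and, for $\lambda>0$,
$$\widehat f_{m,\lambda}=\arg\min_{f\in\mathcal G_m}\ \frac1n\sum_{i=1}^n\|f(x_i)-y_i\|_{\mathcal Y}^2+\lambda\|f\|_{\mathcal G}^2. \tag{2.1}$$

Let $P$ be the orthogonal projection onto $\mathcal H_m$, and let $\widehat C^P=P\widehat C_{\mathcal X}P$. The normal equations give
$$\widehat f_{m,\lambda}=\sum_{i=1}^n\psi_i\,y_i,\qquad \psi_i=\frac1n(\widehat C^P+\lambda I)^{-1}P\phi(x_i). \tag{2.2}$$
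The minimizer takes values in $\operatorname{span}\{y_1,\dots,y_n\}$, so it also solves the problem in [3], where that restriction is imposed. The case $m=n$ is full KRR.

## 3. Saturation Analysis of Nyström Subsampling

**Assumption 1.** We have $k(x,x)\le\kappa^2$ for all $x$. The eigenfunctions of $C_{\mathcal X}$ form an orthonormal basis of $\mathcal H$, and its nonincreasing eigenvalues satisfy $\mu_i\asymp i^{-b}$ for some $b>1$.

We write this basis as $(\sqrt{\mu_i}\,e_i)$. The $e_i$ are then orthonormal in $L^2(\rho_{\mathcal X})$, and $\phi(x)=\sum_i\mu_ie_i(x)e_i$.

**Assumption 2 (Flat leverage).** Uniformly in $x\in\mathcal X$ and $\lambda\in(0,1]$,
$$\mathcal N_x(\lambda):=\sum_i\frac{\mu_i}{\mu_i+\lambda}\,e_i(x)^2\asymp\lambda^{-1/b}.$$

The mean of $\mathcal N_x(\lambda)$ is the effective dimension, which has this order by Assumption 1. Also,
$$\mathcal N_x(\lambda)=\sup_{h\neq0}\frac{h(x)^2}{\|h\|_\rho^2+\lambda\|h\|_{\mathcal H}^2}.$$
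Hence Assumption 2 is automatic when a transitive group preserves $k$ and $\rho_{\mathcal X}$. It also holds, with $b=2\tau/d_0$, when $\mathcal H\simeq H^\tau$ on a bounded Lipschitz domain in $\mathbb R^{d_0}$ and the density is bounded above and below. In that case the upper bound is the Gagliardo–Nirenberg inequality, and the lower bound follows by testing with a bump of radius $\lambda^{1/(2\tau)}$.

**Assumption 3.** We have $f_\rho\in\mathcal G$, and $\|y\|_{\mathcal Y}\le M$ almost surely.

**Assumption 4.** We have $\mathbb E[\|y-f_\rho(x)\|_{\mathcal Y}^2\mid x]\ge\sigma^2>0$ almost surely.

Constants may depend on those in the assumptions and on the confidence level $\delta$. They never depend on $m$, $n$ or $\lambda$.

**Lemma 3.1.** *Under Assumptions 1–2 there are $\alpha>0$ and $D_0\in\mathbb N$ such that $S_D(x):=\sum_{i\le D}e_i(x)^2\ge\alpha D$ for all $x$ and all $D\ge D_0$.*

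*Proof.* We have $S_D(x)\lesssim\mathcal N_x(D^{-b})\lesssim D$. Summing over dyadic blocks gives $\sum_{i>D}\mu_ie_i(x)^2\lesssim D^{1-b}$. For $\eta\in(0,1)$ and $D\ge1/\eta$, it follows that
$$c\,\eta D\le\mathcal N_x((\eta D)^{-b})\le S_D(x)+c'\eta^bD.$$
Since $b>1$, a small fixed $\eta$ gives the claim. ∎

For $D\ge D_0$ define the unit vector $z^D(x)=S_D(x)^{-1/2}(e_i(x))_{i\le D}$. For $w\in\mathbb R^D$ and $a\in\mathbb R^m$ we then have
$$\mathbb E\langle z^D(x),w\rangle^2\le\frac{|w|^2}{\alpha D},\qquad \Big\|\sum_ja_j\phi(x_j)\Big\|_\rho\ge\mu_D\Big|\sum_ja_jS_D(x_j)^{1/2}z^D(x_j)\Big|. \tag{3.1}$$

**Lemma 3.2.** *Under Assumptions 1–2, with probability $1-O(n^{-2})$, every $f\in\mathcal G$ satisfies*
$$\tfrac12\big(\|f\|_\rho^2+\tfrac1n\|f\|_{\mathcal G}^2\big)\le\|f\|_n^2+\tfrac1n\|f\|_{\mathcal G}^2\le\tfrac32\big(\|f\|_\rho^2+\tfrac1n\|f\|_{\mathcal G}^2\big). \tag{3.2}$$
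*On the same event, (3.2) holds on $\mathcal H$.*

*Proof.* Let $0<\lambda\le\|C_{\mathcal X}\|$, $\mathcal N_\infty=\sup_x\mathcal N_x(\lambda)$ and $\beta=\log\frac{4\operatorname{Tr}C_{\mathcal X}}{\lambda\delta}$. By [12, Proposition 8], with probability at least $1-2\delta$,
$$\big\|(C_{\mathcal X}+\lambda I)^{-1/2}(C_{\mathcal X}-\widehat C_{\mathcal X})(C_{\mathcal X}+\lambda I)^{-1/2}\big\|\le\frac{2\beta(1+\mathcal N_\infty)}{3n}+\sqrt{\frac{2\beta\mathcal N_\infty}{n}}.$$
Take $\lambda=1/n$ and $\delta=n^{-2}$. The right side tends to zero, because $\mathcal N_\infty\lesssim n^{1/b}$. This proves the scalar statement. Summing over an orthonormal basis of $\mathcal Y$ gives (3.2). ∎

The next two lemmas concern random vectors for which only a second moment bound is available. They use three devices from random matrix theory: characteristic functions combined with Hölder's inequality [4], the distance of a vector from the span of the others [13], and random rounding [8].

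**Lemma 3.3.** *Let $v_1,\dots,v_u\in\mathbb R^D$ be i.i.d. with $\mathbb E\langle v_1,w\rangle^2\le|w|^2/N$ for all $w$. Let $L\ge1$ satisfy $e^{-L^2/4}\le N^{-1/2}$, and fix real numbers $a_j$ with $1\le|a_j|\le2$. Then, for an absolute constant $c_0$,*
$$\mathbb P\Big(\min_j|v_j|^2\ge\tfrac12,\ \Big|\sum_ja_jv_j\Big|\le\frac{\sqrt u}{L}\Big)\le\big(c_0L\sqrt{u/N}\big)^u.$$

*Proof.* Let $\chi(g)=\mathbb E[\mathbf 1\{|v_1|^2\ge\frac12\}e^{\mathrm i\langle g,v_1\rangle}]$. This function is $N^{-1/2}$-Lipschitz, since $|\chi(g)-\chi(g')|\le\mathbb E|\langle g-g',v_1\rangle|$. For a standard Gaussian vector $G$,
$$\mathbb E\chi(La_jG)=\mathbb E\big[\mathbf 1\{|v_1|^2\ge\tfrac12\}e^{-L^2a_j^2|v_1|^2/2}\big]\in[0,N^{-1/2}].$$
Gaussian concentration [5] gives $\|F(G)-\mathbb EF(G)\|_{L^u}\le c\sqrt u\operatorname{Lip}(F)$. Applying it to the real and imaginary parts, we get $\|\chi(La_jG)\|_{L^u}\le c'L\sqrt{u/N}$.

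By Markov's inequality and independence, the probability in question is at most
$$e^{u/2}\,\mathbb E\Big[\mathbf 1\{\min_j|v_j|^2\ge\tfrac12\}\,e^{-L^2|\sum_ja_jv_j|^2/2}\Big]=e^{u/2}\,\mathbb E\prod_{j=1}^u\chi(La_jG).$$
Hölder's inequality finishes the proof. ∎

For $a\in\mathbb R^m$, let $a_t^*$ denote the $t$-th largest of the numbers $|a_j|$.

**Lemma 3.4.** *For $\epsilon\in(0,\frac12)$ and $\delta\in(0,1)$ there is $K=K(\epsilon,\delta)$ with the following property. Let $1\le t\le m$ and $N=Km^2t^{\epsilon-1}$. Let $z_1,\dots,z_m\in\mathbb R^D$ be i.i.d. unit vectors with $\mathbb E\langle z_1,w\rangle^2\le|w|^2/N$ for all $w$. Then, with probability at least $1-\delta t^{-\epsilon}$,*
$$a_t^*\le Kt^{\epsilon-1/2}\Big|\sum_ja_jz_j\Big|\qquad\text{for all }a\in\mathbb R^m.$$

*Proof.* Take $K=\max\{8/\delta,\sqrt{2m_0}\}$, where $m_0=m_0(\epsilon,\delta)$ is large. By homogeneity, it suffices to prove $a_t^*\le Kt^{\epsilon-1/2}$ whenever $Z=\sum_ja_jz_j$ has $|Z|\le1$.

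For $U\subset\{1,\dots,m\}$, let $Q_U$ be the projection onto the orthogonal complement of $\{z_i:i\notin U\}$. Conditionally on $(z_i)_{i\notin U}$, the vectors $Q_Uz_j$, $j\in U$, are i.i.d. and satisfy the same second moment bound.

Call $j$ *good* if $|Q_{\{j\}}z_j|^2\ge\frac12$. In that case $|Q_Uz_j|^2\ge\frac12$ for every $U\ni j$. Since $\mathbb E|(I-Q_{\{j\}})z_j|^2\le m/N$, an index is bad with probability at most $2m/N$. Outside an event of probability $4m^2/(Nt)=4t^{-\epsilon}/K$, fewer than $t/2$ indices are bad. We assume this from now on.

For good $j$ put $w_j=Q_{\{j\}}z_j/|Q_{\{j\}}z_j|^2$. Then $\langle w_j,z_i\rangle=\delta_{ij}$ and $|w_j|^2\le2$. Let $\mathcal J$ be the set of good indices among those of the $t$ largest $|a_j|$. We have $t/2\le|\mathcal J|\le t$ and
$$a_t^*\le|a_j|=|\langle w_j,Z\rangle|\le\sqrt2\qquad(j\in\mathcal J). \tag{3.3}$$

*Case 1: $t\le m^{1/6}$.* For a triple $U=\{i,j,l\}$ write $v_q=Q_Uz_q$, $q\in U$. Condition on all vectors except $z_j$ and $z_l$. By Chebyshev's inequality, $|\langle v_i,v_j\rangle|$ and $|\langle v_i,v_l\rangle|$ both exceed $1/t$ with probability at most $(t^2/N)^2$. This happens for no ordered triple, outside an event of probability $m^3t^4/N^2\le t^{-\epsilon}/K$. Every triple then contains an index $p$ such that $v_p$ has inner product of modulus at most $1/t$ with each of the other two vectors.

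Let $U$ be a triple of good indices. For $q\in U$ we have $w_q=Q_Uw_q$, so $(w_q)_{q\in U}$ and $(v_q)_{q\in U}$ are dual bases of the same space. Hence
$$v_p=\sum_{q'\in U}\langle v_p,v_{q'}\rangle w_{q'}.$$
Pairing with $w_q$, $q\ne p$, gives $|v_p|^2|\langle w_p,w_q\rangle|\le4/t$, and so $|\langle w_p,w_q\rangle|\le8/t$.

It follows that each row of the Gram matrix of $(w_j)_{j\in\mathcal J}$ has at most one off-diagonal entry of modulus above $8/t$. Indeed, two such entries would give a triple with no admissible $p$. The absolute row sums, and hence the operator norm, are at most $2+2+8=12$. By (3.3), $\frac t2(a_t^*)^2\le12$, which suffices.

*Case 2: $t>m^{1/6}$.* If $m\le m_0$, then (3.3) already suffices. Let $m>m_0$, $L=\lceil\log_2m\rceil$ and $u=\lceil t/(2L)\rceil$. Suppose that $a_t^*>t^{\epsilon-1/2}$.

The interval $[a_t^*,\sqrt2]$ is covered by at most $L$ intervals $[A,2A]$ with $A\ge a_t^*$. So there are such an $A$ and a set $U\subset\mathcal J$ of size $u$ with $|a_j|\in[A,2A]$ for all $j\in U$. For large $m_0$,
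$$\Big|\sum_{j\in U}\frac{a_j}{A}Q_Uz_j\Big|=\frac{|Q_UZ|}{A}\le t^{1/2-\epsilon}\le\frac{\sqrt u}{2L}.$$
Round each $a_j/A$, independently and without bias, to an adjacent multiple of $1/L$. The sum changes by a vector of mean square norm at most $u/(4L^2)$. Some rounding $a'$ therefore satisfies
$$\Big|\sum_{j\in U}a_j'Q_Uz_j\Big|\le\frac{\sqrt u}{L},\qquad 1\le|a'_j|\le2 .$$

There are at most $(em/u)^u$ choices of $U$ and $(4L)^u$ choices of $a'$. For each choice, apply Lemma 3.3 conditionally on $(z_i)_{i\notin U}$, with $N$ replaced by the smaller number $N_0=m^2t^{\epsilon-1}\le m^2$. The total probability is at most
$$\Big(\frac{4ec_0L^2m}{\sqrt{uN_0}}\Big)^u\le\big(4ec_0L^2\sqrt{2L}\;t^{-\epsilon/2}\big)^u\le2^{-u}\le\frac\delta2\,t^{-\epsilon}$$
for large $m_0$.

In both cases the exceptional probabilities add up to at most $\delta t^{-\epsilon}$. ∎

Applying this lemma at a different spectral scale for each $t$ gives the inverse inequality.

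**Theorem 3.5.** *Suppose that Assumptions 1–2 hold and $\delta\in(0,1)$. There is $c>0$ such that the following statements hold for every $m\ge1$.*

*(i) With probability at least $1-\delta$,*
$$\Big\|\sum_{j=1}^ma_j\phi(x_j)\Big\|_\rho\ge c\,m^{1-2b}\sum_{j=1}^m|a_j|\qquad\text{for all }a\in\mathbb R^m.$$

*(ii) For each fixed $f\in L^2(\rho_{\mathcal X};\mathcal Y)$, with probability at least $1-\delta$,*
$$\inf_{g\in\mathcal G_m}\|f-g\|_\rho\ge c\,m^{1-2b}\|f\|_\rho.$$

*Proof.* It is enough to obtain failure probabilities bounded by a fixed multiple of $\delta$.

(i) Put $\epsilon=(b-1)/(2b+1)$ and $h=\sum_ja_j\phi(x_j)$. For each power of two $t\le m$, let
$$D=\max\{D_0,\lceil Km^2t^{\epsilon-1}/\alpha\rceil\}\asymp m^2t^{\epsilon-1}.$$
By (3.1), Lemma 3.4 applies to the vectors $z^D(x_j)$. Using it with the coefficients $a_jS_D(x_j)^{1/2}$ gives $\sqrt{\alpha D}\,a_t^*\le Kt^{\epsilon-1/2}\mu_D^{-1}\|h\|_\rho$. Therefore
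$$a_t^*\lesssim t^{\epsilon-1/2}D^{b-1/2}\|h\|_\rho\asymp m^{2b-1}t^{-(b+1)/2}\|h\|_\rho .$$
The failure probabilities sum to at most $\delta/(1-2^{-\epsilon})$. Since $b>1$, summing over the powers of two gives
$$\sum_j|a_j|\le\sum_t t\,a_t^*\lesssim m^{2b-1}\|h\|_\rho.$$

(ii) First let $f$ be scalar with $\|f\|_\rho=1$. Let $\eta\le1/2$, and let $p$ be the probability that $f$ has distance less than $\eta$ from $\mathcal H_m$. Draw two independent sets of $m$ centres. With probability $p^2$, their spans contain functions $h$ and $h'$ that are both within $\eta$ of $f$.

In that case $\|h\|_\rho\ge1/2$. Since $\|\phi(x)\|_\rho\le\kappa^2$, the coefficients of $h$ have $\ell^1$ norm at least $1/(2\kappa^2)$. On the other hand, $\|h-h'\|_\rho<2\eta$. If $\eta$ is a small multiple of $m^{1-2b}$, this violates the inequality of (i) for the $2m$ centres at level $\delta^2$. Hence $p\le\delta$.

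For general $f$, expand in an orthonormal basis of $\mathcal Y$, with scalar components $f^{(i)}$. The squared distance from $\mathcal G_m$ is the sum of the squared distances of the $f^{(i)}$ from $\mathcal H_m$. Give the $i$-th component the weight $\|f^{(i)}\|_\rho^2$. The components for which the scalar bound fails have expected total weight at most $\delta\|f\|_\rho^2$. With probability at least $1-2\delta$, they carry at most half of $\|f\|_\rho^2$. ∎

To pass to a statistical bound, we need to know that $d$ centres create order $d$ directions that a small penalty does not suppress.

**Lemma 3.6.** *Under Assumptions 1–2, for each $\delta\in(0,1)$ there is $c_1>0$ with the following property. For every $d$, with probability at least $1-\delta$, the space $\mathcal H_d$ contains a subspace $V$ of dimension at least $d/2$ on which $\|h\|_\rho^2\ge c_1d^{-b}\|h\|_{\mathcal H}^2$.*

*Proof.* Take $D=\max\{D_0,\lceil32d/(\alpha\delta)\rceil\}\asymp d$, and let $\Gamma$ be the Gram matrix of $z^D(x_1),\dots,z^D(x_d)$. By (3.1), its Frobenius distance from the identity satisfies $\mathbb E\|\Gamma-I\|_F^2\le\delta d/32$. So with probability at least $1-\delta/2$, at most $d/4$ eigenvalues of $\Gamma$ lie below $1/2$.

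The positive semidefinite matrix $\Gamma'=\big(\sum_{i>D}\mu_ie_i(x_j)e_i(x_l)\big)_{j,l\le d}$ has expected trace $O(dD^{1-b})$. With probability at least $1-\delta/2$, all but at most $d/4$ of its eigenvalues are $O(D^{1-b})$.

By (3.1), there is therefore a subspace of $\mathbb R^d$ of dimension at least $d/2$ on which $h=\sum_ja_j\phi(x_j)$ satisfies
$$\|h\|_\rho^2\ge\tfrac12\mu_D^2\,\alpha D\,|a|^2,\qquad a^\top\Gamma'a\lesssim D^{1-b}|a|^2.$$
On this subspace $a\mapsto h$ is injective, and
$$\|h\|_{\mathcal H}^2\le\mu_D^{-1}\|h\|_\rho^2+a^\top\Gamma'a\lesssim D^b\|h\|_\rho^2.\qquad∎$$

**Theorem 3.7.** *Suppose that Assumptions 1–4 hold, $f_\rho\ne0$ and $\delta\in(0,1)$. Let $\Lambda_n\subset(0,\infty)$ be a nonempty set of at most $\exp(n^{1/(4b)})$ values, which may depend on the inputs. There is $c>0$, depending on $k$, $\rho$ and $\delta$, such that for all large $n$, with probability at least $1-\delta$,*
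$$\min_{1\le m\le n}\ \min_{\lambda\in\Lambda_n}\|\widehat f_{m,\lambda}-f_\rho\|_\rho\ge c\,n^{-\frac{2b-1}{4b-1}} \tag{3.4}$$
*and*
$$\min_{\lambda\in\Lambda_n}\|\widehat f_{n,\lambda}-f_\rho\|_\rho\ge c\,n^{-\frac b{2b+1}}. \tag{3.5}$$

The exponent in (3.5) is that of [6, 10]. We include this bound so that the two estimators can be compared under the same assumptions.

*Proof.* Let $d$ be either $\lceil n^{1/(4b-1)}\rceil$ or $\lceil n^{1/(2b+1)}\rceil$. In both cases $d\ge n^{1/(4b-1)}$ and $d^{-b}\sqrt n\to\infty$. We first show that, with probability $1-O(\delta)-o(1)$,
$$\|\widehat f_{m,\lambda}-f_\rho\|_\rho\gtrsim\min\{d^{-b},\sqrt{d/n}\}\qquad\text{for all }d\le m\le n,\ \lambda\in\Lambda_n. \tag{3.6}$$

Work on the events of Lemmas 3.2 and 3.6, which depend only on the inputs. Put $\bar\lambda=c_1d^{-b}/4$. For large $n$ and $h\in V$,
$$\|h\|_n^2\ge\tfrac12\|h\|_\rho^2-\tfrac1{2n}\|h\|_{\mathcal H}^2\ge\bar\lambda\|h\|_{\mathcal H}^2. \tag{3.7}$$
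Write $\widehat f=\widehat f_{m,\lambda}$ and $\xi_i=y_i-f_\rho(x_i)$.

*Bound for $\lambda\ge\bar\lambda$.* The element $\zeta=\frac1n\sum_i\phi(x_i)\xi_i$ of $\mathcal G$ has $\mathbb E\|\zeta\|_{\mathcal G}^2\le\kappa^2M^2/n$. So $\|\zeta\|_{\mathcal G}\lesssim n^{-1/2}$ with probability at least $1-\delta$. Testing the normal equations with $\widehat f$ gives
$$\lambda\|\widehat f\|_{\mathcal G}^2=\langle f_\rho-\widehat f,\widehat f\rangle_n+\langle\zeta,\widehat f\rangle_{\mathcal G}.$$
Using $\|\widehat f\|_n\le\kappa\|\widehat f\|_{\mathcal G}$ and (3.2), we obtain
$$\bar\lambda\|\widehat f\|_{\mathcal G}\le2\kappa\|\widehat f-f_\rho\|_\rho+\frac{\kappa}{\sqrt n}\big(\|\widehat f\|_{\mathcal G}+\|f_\rho\|_{\mathcal G}\big)+\|\zeta\|_{\mathcal G}.$$

If the error is at least $\|f_\rho\|_\rho/2$, then (3.6) holds. Otherwise $\|\widehat f\|_{\mathcal G}\ge\|f_\rho\|_\rho/(2\kappa)$. Since $\bar\lambda\sqrt n\to\infty$, the last two terms are then eventually at most half of the left side. Hence $\|\widehat f-f_\rho\|_\rho\gtrsim d^{-b}$, simultaneously for all $m$ and all $\lambda\ge\bar\lambda$.

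*Bound for $\lambda<\bar\lambda$.* Condition on the inputs, and fix $m\ge d$ and $\lambda$. Define $T:\mathbb R^n\to L^2(\rho_{\mathcal X})$ by $T\beta=\sum_i\beta_i\psi_i$. Let $W$ be spanned by the eigenvectors of $\widehat C^P$ with eigenvalue at least $\bar\lambda$. Since $V\subset\mathcal H_m$, (3.7) and the min–max principle give $\dim W\ge d/2$.

For $h\in W$ put $\beta=(h(x_i))_{i\le n}$; the map $h\mapsto\beta$ is injective. The function
$$h'=T\beta=(\widehat C^P+\lambda I)^{-1}\widehat C^Ph$$
lies in $W$ and satisfies $\|h'\|_n\ge\|h\|_n/2$. For large $n$ we also have $\frac1n\|h'\|_{\mathcal H}^2\le\|h'\|_n^2$. So (3.2) gives
$$\|T\beta\|_\rho^2\ge\tfrac13\|h'\|_n^2\ge\frac{|\beta|^2}{12n}.$$
Thus the spectral projection $\Pi$ of $T^*T$ for $[1/(12n),\infty)$ has rank at least $d/2$.

Extend $T$ and $\Pi$ to the Hilbert sum $\mathcal Y^n$ by tensoring with $\mathrm{Id}_{\mathcal Y}$, so that $\widehat f=T\mathbf y$. The $L^2$ projection of $\widehat f$ onto the range of $T\Pi$ is $T\Pi\mathbf y$. Write the projection of $f_\rho$ as $T\boldsymbol\beta$, where $\boldsymbol\beta=\Pi\boldsymbol\beta$ depends only on the inputs. Then
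$$\|\widehat f-f_\rho\|_\rho\ge\frac{F(\mathbf y)}{\sqrt{12n}},\qquad F(\mathbf y):=\|\Pi\mathbf y-\boldsymbol\beta\|_{\mathcal Y^n}.$$
By Assumption 4,
$$\mathbb EF^2\ge\sum_i\Pi_{ii}\,\mathbb E\|\xi_i\|_{\mathcal Y}^2\ge\sigma^2d/2.$$

We use Talagrand's inequality in the following form [5, Section 4.2]. Suppose that for every $\mathbf y$ there are weights $w_i\ge0$ with $\sum_iw_i^2\le A^2$ such that $F(\mathbf y)\le F(\mathbf y')+\sum_iw_i\mathbf 1\{y_i\ne y_i'\}$ for all $\mathbf y'$. Then, under any product measure,
$$\mathbb P(|F-\operatorname{Med}F|\ge s)\le4e^{-s^2/(4A^2)}.$$

Our $F$ is convex and $1$-Lipschitz, so a subgradient provides such weights with $A=2M$. Integrating the tail gives $\operatorname{Med}F\ge\sigma\sqrt{d/2}-8M$. Hence $\mathbb P(F\le\sigma\sqrt d/4)\le4e^{-c'd}$ for large $n$. A union bound over the at most $n\exp(n^{1/(4b)})$ pairs $(m,\lambda)$ proves (3.6).

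*Choice of $d$.* For $d=\lceil n^{1/(2b+1)}\rceil$ and $m=n$, (3.6) is (3.5). For $d=\lceil n^{1/(4b-1)}\rceil$ we have
$$d^{-b}\ge d^{1-2b}\asymp\sqrt{d/n}\asymp n^{-\frac{2b-1}{4b-1}}.$$
So (3.6) gives (3.4) for $m\ge d$. For $m<d$ the estimator lies in $\mathcal G_d$, and Theorem 3.5(ii) gives the same bound. Rescaling $\delta$ completes the proof. ∎

Theorem 3.5(ii), with $\delta=1/4$, also restricts every other way of fitting the Nyström space.

**Corollary 3.8.** *Suppose that Assumptions 1–2 hold, $f_\rho\ne0$, and $m=m(n)$ is deterministic. If an estimator with values in $\mathcal G_m$ has error $O(\varepsilon_n(r))$ with probability at least $1/2$, then*
$$m\gtrsim d_n^{\frac{b(2r+1)}{4b-2}},\qquad d_n=n^{\frac1{2br+b+1}}.$$

Here $d_n$ is the order of the effective dimension at the minimax choice of regularization. For $r>3/2-1/b$, the number of centres must therefore exceed the effective dimension by a power of $n$, whatever filter is used.

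**Remark 1.** Corollary 3.8 covers the second algorithm considered in [3], which penalizes the Euclidean norm of the coefficients. Theorem 3.7 concerns only the penalty in (2.1).

**Remark 2.** Assumption 2 cannot be dropped from Theorem 3.5. Take $\mathcal X=\mathbb N$, $\rho_{\mathcal X}(\{i\})\propto i^{-b}$ and $k(i,j)=\delta_{ij}$. Then Assumption 1 holds, but $\mathbf 1_{\{1\}}\in\mathcal H_m$ except with exponentially small probability.

## 4. An Example Attaining the Bound

We use the general source condition of [3]. An index function $\varphi$ is continuous and strictly increasing, with $\varphi(0)=0$.

**Assumption 5 (General source condition).** We have $f_\rho=\sum_i\sqrt{\mu_i}\,\varphi(\mu_i)\,e_i\,w_i$, where $w_i\in\mathcal Y$ and $\sum_i\|w_i\|_{\mathcal Y}^2\le R^2$.

The Hölder case is $\varphi(t)=t^r$. We say that the *qualification $p$ covers* $\theta(t)=\sqrt t\,\varphi(t)$ if $\theta(s)\lesssim(s/t)^p\theta(t)$ for $0<t\le s\le1$. The case $p=1$ is the condition of [3].

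### 4.1. The kernel and the input distribution

Fix $b>1$. Let $\mathcal X$ be the compact space of pairs $x=(\omega,s)$ of sequences in $\{-1,1\}^{\mathbb N_0}$, and write $\omega_{<l}=(\omega_0,\dots,\omega_{l-1})$. For a word $I\in\{-1,1\}^l$ of length, or *level*, $|I|=l\ge0$, define
$$e_I(\omega,s)=2^{l/2}s_l\,\omega_l\,\mathbf 1\{\omega_{<l}=I\},\qquad k(x,x')=\sum_I2^{-b|I|}e_I(x)e_I(x').$$
Thus $e_I$ is a Haar function of $\omega$ multiplied by the sign $s_l$. The series converges uniformly, so $k$ is bounded and continuous.

Under $\rho_{\mathcal X}$, the sequence $\omega$ is uniform and independent of $s$. The law $\nu$ of $s$ is as follows.

| Pattern | Levels $l$ with $s_l=-1$ | Probability |
|---|---|---|
| $s^+$ | none | $1/3$ |
| $s^{q,a}$, $\ q\ge1$, $\ 0\le a<q$ | $l\equiv a \pmod q$ | $2/(\pi^2q^3)$ |
| $s^{\infty,a}$, $\ a\ge0$ | $l=a$ | $2/(\pi^2(a+1)^2)$ |

For each fixed $s$, the $e_I$ are orthonormal as functions of $\omega$. They are therefore orthonormal in $L^2(\rho_{\mathcal X})$, and the functions $2^{-b|I|/2}e_I$ form an orthonormal eigenbasis of $\mathcal H$. The eigenvalue $2^{-bl}$ has multiplicity $2^l$, so Assumption 1 holds. Since $\sum_{|I|=l}e_I(x)^2=2^l$, the leverage does not depend on $x$, so Assumption 2 holds. Finally,
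$$\phi(\omega,s)=\sum_{l\ge0}2^{-(b-1/2)l}s_l\,\omega_l\,e_{\omega_{<l}}. \tag{4.1}$$

### 4.2. Approximation by colliding centres

About $m2^{-\ell}$ centres begin with a given word of level $\ell$. By the birthday paradox, two of them agree on about $2\log_2(m2^{-\ell})$ further digits. If their sign patterns differ at level $\ell$ and at no nearby level, the difference of their kernel sections nearly isolates one eigenfunction.

**Lemma 4.1.** *Let $|I|=\ell$ with $2^\ell\le m$, and let $q\in\mathbb N\cup\{\infty\}$ satisfy $2^q\ge(m2^{-\ell})^2$. Let $s^*$ be the pattern $s^{q,a}$ with $s^*_\ell=-1$, and put $B=\nu(s^*)\,m2^{-\ell}$. There is a random $g_I\in\mathcal H_m$ of the form*
$$g_I=e_I+A_I+E_I,\qquad A_I=\sum_{0\le l\le\ell-q}\tau_{I,l}\,2^{(b-1/2)(\ell-l)}e_{I_{<l}},\qquad|\tau_{I,l}|\le1.$$
*Here $E_I$ lies in the closed span of those $e_{I'}$ for which $I'$ begins with $I$. With constants depending only on $b$,*
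$$\mathbb E\|E_I\|_\rho^2\lesssim\min\{1,B^{-2(2b-1)}\},\qquad\mathbb E\|E_I\|_{\mathcal H}^2\lesssim2^{b\ell}\min\{1,B^{-2(b-1)}\}.$$

*Proof.* Let $J$ be the largest integer $j\in[1,q]$ for which there are centres $x=(\omega,s^+)$ and $x'=(\omega',s^*)$ with $\omega_{<\ell}=I$ and $\omega_{<\ell+j}=\omega'_{<\ell+j}$. Put $J=0$ if there is no such $j$. Almost surely $J$ is finite.

If $J=0$, take $g_I=A_I=0$ and $E_I=-e_I$. Otherwise choose a pair attaining $J$, and take
$$g_I=2^{(b-1/2)\ell-1}\omega_\ell\,\big(\phi(x)-\phi(x')\big).$$
By (4.1), the component of $g_I$ at a level $l<\ell+J$ is
$$2^{(b-1/2)(\ell-l)}\,\frac{1-s_l^*}{2}\,\omega_\ell\,\omega_l\,e_{\omega_{<l}}.$$
This equals $e_I$ for $l=\ell$ and vanishes for $0<|l-\ell|<q$. The levels $l\le\ell-q$ form $A_I$. The levels $l\ge\ell+J$ form $E_I$, and level $l$ has $L^2$ norm at most $2^{-(b-1/2)(l-\ell)}$. In all cases,
$$\|E_I\|_\rho^2\lesssim2^{-(2b-1)J},\qquad\|E_I\|_{\mathcal H}^2\lesssim2^{b\ell}\,2^{-(b-1)J}.$$
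It remains to show that $\mathbb E2^{-\gamma J}\lesssim B^{-2\gamma}$ for fixed $\gamma>0$ and all $B\ge1$.

Let $1\le j\le q$ with $2^j\ge B$. Replace $m$ by an independent Poisson number of centres with mean $m/2$, and consider the $2^j$ words of level $\ell+j$ that begin with $I$. The numbers of centres with a given such prefix and with pattern $s^+$ or $s^*$ are independent Poisson variables, each of mean at least $B2^{-j-1}$. So each word receives both patterns, independently, with probability at least $(B2^{-j-2})^2$.

The Poisson number is at most $m$ with probability at least $1/2$, and adding centres cannot decrease $J$. Hence, for $m$ centres,
$$\mathbb P(J<j)\le2\exp(-B^22^{-j}/16).$$
If $2^j<B$, monotonicity in $j$ gives $\mathbb P(J<j)\le2e^{-B/32}$. Since $2^q\ge B^2$, we conclude that
$$\mathbb E2^{-\gamma J}\le2^{-\gamma q}+\sum_{j=1}^q2^{-\gamma(j-1)}\mathbb P(J<j)\lesssim B^{-2\gamma}.\qquad∎$$

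**Lemma 4.2.** *Let $2^l\le m$, and let $f_l=\sum_{|I|=l}e_I\beta_I$ with fixed $\beta_I\in\mathcal Y$. Fix $0<\epsilon\le(b-1)/4$. For either of the choices*
$$\text{(a)}\quad\Delta_l=(2^l/m)^{2b-1-\epsilon},\qquad\qquad\text{(b)}\quad\Delta_l=(l+1)^{4b-2}(2^l/m)^{2b-1},$$
*there is a random $g\in\mathcal G_m$ such that, with constants depending only on $b$ and $\epsilon$,*
$$\big(\mathbb E\|g-f_l\|_\rho^2\big)^{1/2}\lesssim\Delta_l\|f_l\|_\rho,\qquad\big(\mathbb E\|g-f_l\|_{\mathcal G}^2\big)^{1/2}\lesssim2^{l/2}\|f_l\|_{\mathcal G}.$$

*Proof.* For distinct words $I$ of the same level, the functions $E_I$ are orthogonal both in $L^2$ and in $\mathcal H$. Note also that $\|f_l\|_{\mathcal G}=2^{bl/2}\|f_l\|_\rho$.

*Choice (b).* Use Lemma 4.1 with $q=\infty$. Then $A_I=0$ and $B\asymp(l+1)^{-2}m2^{-l}$, so $g=\sum_{|I|=l}g_I\beta_I$ satisfies both bounds.

*Choice (a).* Fix $q_0\ge1$ with $\sum_{j\ge q_0}2^{-\epsilon j}\le1$. At each level $\ell\le l$, use Lemma 4.1 with $q=q_0+2\lceil\log_2(m2^{-\ell})\rceil$. Then $B\asymp q^{-3}m2^{-\ell}$, so for $|I|=\ell$,
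$$\big(\mathbb E\|E_I\|_\rho^2\big)^{1/2}\lesssim(2^\ell/m)^{2b-1-\epsilon},\qquad\big(\mathbb E\|E_I\|_{\mathcal H}^2\big)^{1/2}\lesssim2^{b\ell/2}(2^\ell/m)^{b-1-\epsilon}. \tag{4.2}$$

We cancel the terms $A_I$ by downward recursion on the level. Set $\tau_{I',\ell}=0$ wherever it is not yet defined. For $|I|=\ell<l$, put
$$\beta_I=-\sum_{j=q_0}^{l-\ell}\ \sum_{|I'|=\ell+j,\ I'_{<\ell}=I}\tau_{I',\ell}\,2^{(b-1/2)j}\beta_{I'}.$$
Then $\sum_{|I|\le l}(e_I+A_I)\beta_I=f_l$. Hence $g=\sum_{|I|\le l}g_I\beta_I$ satisfies
$$g-f_l=\sum_{|I|\le l}E_I\beta_I.$$

The new coefficients are random, so we dominate them by deterministic ones. Define $\bar\beta_I$ by the same recursion with $-\tau_{I',\ell}$ replaced by $1$, starting from $\bar\beta_I=\|\beta_I\|_{\mathcal Y}$ at level $l$. Then $\|\beta_I\|_{\mathcal Y}\le\bar\beta_I$ for all $I$.

Put $Y_\ell=(\sum_{|I|=\ell}\bar\beta_I^2)^{1/2}$, so that $Y_l=\|f_l\|_\rho$. Each word has $2^j$ extensions by $j$ letters. The Minkowski and Cauchy–Schwarz inequalities therefore give $Y_\ell\le\sum_{j=q_0}^{l-\ell}2^{bj}Y_{\ell+j}$ for $\ell<l$. By induction and the choice of $q_0$,
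$$Y_\ell\le2^{(b+\epsilon)(l-\ell)}\|f_l\|_\rho .$$

Now use orthogonality within each level, the triangle inequality across levels, and (4.2). Writing $j=l-\ell$, and using $2^\ell/m\le2^{-j}$ in the second estimate, we obtain
$$\big(\mathbb E\|g-f_l\|_\rho^2\big)^{1/2}\lesssim\Delta_l\|f_l\|_\rho\sum_{j=0}^l2^{-(b-1-2\epsilon)j},$$
$$\big(\mathbb E\|g-f_l\|_{\mathcal G}^2\big)^{1/2}\lesssim\|f_l\|_{\mathcal G}\sum_{j=0}^l2^{(1-b/2+2\epsilon)j}.$$
Since $b-1-2\epsilon>0$ and $1-b/2+2\epsilon\le1/2$, both claims follow. ∎

### 4.3. Convergence rates

We take a very small ridge parameter and let $m$ do the regularizing. The following estimate is a standard bias–variance argument.

**Lemma 4.3.** *Under Assumptions 1–3, for $m\le n$ and any $g\in\mathcal G_m$ that depends only on the centres,*
$$\mathbb E\|\widehat f_{m,1/n}-f_\rho\|_\rho^2\lesssim\mathbb E\|g-f_\rho\|_\rho^2+\frac{\mathbb E\|g-f_\rho\|_{\mathcal G}^2+\|f_\rho\|_{\mathcal G}^2+M^2m}{n}.$$

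*Proof.* Let $\lambda=1/n$. Comparison with $f=0$ in (2.1) gives $\|\widehat f_{m,\lambda}\|_{\mathcal G}^2\le nM^2$. So the event on which (3.2) fails contributes $O((M^2+\|f_\rho\|_{\mathcal G}^2)/n)$.

Now condition on inputs for which (3.2) holds. The conditional mean $\bar f$ of the estimator minimizes $\|f-f_\rho\|_n^2+\lambda\|f\|_{\mathcal G}^2$ over $\mathcal G_m$. Hence
$$\begin{aligned}\|\bar f-f_\rho\|_\rho^2&\le4\big(\|\bar f-f_\rho\|_n^2+\lambda\|\bar f\|_{\mathcal G}^2+\lambda\|f_\rho\|_{\mathcal G}^2\big)\\&\le4\big(\|g-f_\rho\|_n^2+\lambda\|g\|_{\mathcal G}^2+\lambda\|f_\rho\|_{\mathcal G}^2\big)\\&\lesssim\|g-f_\rho\|_\rho^2+\lambda\|g-f_\rho\|_{\mathcal G}^2+\lambda\|f_\rho\|_{\mathcal G}^2 .\end{aligned}$$
By (2.2) and (3.2), the conditional variance is at most
$$M^2\sum_i\|\psi_i\|_\rho^2\le2M^2\sum_i\langle(\widehat C^P+\lambda I)\psi_i,\psi_i\rangle_{\mathcal H}=\frac{2M^2}{n}\operatorname{Tr}\big(\widehat C^P(\widehat C^P+\lambda I)^{-1}\big)\le\frac{2M^2m}{n}.\qquad∎$$

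**Theorem 4.4.** *Let $k$ and $\rho_{\mathcal X}$ be as in Section 4.1, and suppose that Assumptions 3 and 5 hold. The following bounds hold for all large $n$, with $c$ depending only on $b$, $\varphi$, $R$ and $M$.*

*(i) Suppose that $\sqrt t\,\varphi(t)$ is covered by some qualification $p<2-1/b$. Let $\Psi(t)=t^{\frac12+\frac1{2b}}\varphi(t)$, $t_n=\Psi^{-1}(n^{-1/2})$ and $m=\lceil t_n^{-1/b}\rceil$. Then*
$$\big(\mathbb E\|\widehat f_{m,1/n}-f_\rho\|_\rho^2\big)^{1/2}\le c\,\sqrt{t_n}\,\varphi(t_n).$$

*(ii) Suppose that $\varphi(t)=t^r$ with $r>3/2-1/b$, and let $m=\lceil n^{1/(4b-1)}\rceil$. Then*
$$\big(\mathbb E\|\widehat f_{m,1/n}-f_\rho\|_\rho^2\big)^{1/2}\le c\,n^{-\frac{2b-1}{4b-1}}.$$

*Proof.* Split $f_\rho=\sum_lf_l$ into levels. Assumption 5 gives
$$\|f_l\|_\rho\le R\,\theta(2^{-bl}),\qquad\Big\|\sum_{2^l>m}f_l\Big\|_\rho\le R\,\theta(m^{-b}),\qquad\|f_\rho\|_{\mathcal G}\le R\,\varphi(1).$$
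Let $g$ be the sum of the approximants of Lemma 4.2 over the levels with $2^l\le m$. By the Cauchy–Schwarz inequality,
$$\big(\mathbb E\|g-f_\rho\|_{\mathcal G}^2\big)^{1/2}\lesssim\|f_\rho\|_{\mathcal G}+\sum_{2^l\le m}2^{l/2}\|f_l\|_{\mathcal G}\lesssim\sqrt m.$$
Lemma 4.3 now yields
$$\big(\mathbb E\|\widehat f_{m,1/n}-f_\rho\|_\rho^2\big)^{1/2}\lesssim\sum_{2^l\le m}\Delta_l\,\theta(2^{-bl})+\theta(m^{-b})+\sqrt{m/n}. \tag{4.3}$$

(i) Use choice (a) with $\epsilon<2b-1-bp$. The covering condition gives $\theta(2^{-bl})\lesssim(m/2^l)^{bp}\theta(m^{-b})$. So the sum in (4.3) is dominated by a geometric series and is $O(\theta(m^{-b}))$. Finally,
$$\theta(m^{-b})\le\theta(t_n),\qquad \frac mn\le\frac{2t_n^{-1/b}}n=2\theta(t_n)^2.$$
The second inequality also shows that $m\le n$ for large $n$.

(ii) Use choice (b). Since $b(r+1/2)>2b-1$, the sum in (4.3) is at most
$$m^{1-2b}\sum_{l\ge0}(l+1)^{4b-2}\,2^{-(b(r+1/2)-(2b-1))l}\lesssim m^{1-2b}.$$
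Moreover $\theta(m^{-b})\le m^{1-2b}\asymp\sqrt{m/n}\asymp n^{-(2b-1)/(4b-1)}$. ∎

The rate in (i) is the one given in [3, 11], now on a larger class of index functions. Specializing to Hölder conditions gives the following statement.

**Corollary 4.5.** *In the setting of Theorem 4.4, let $\varphi(t)=t^r$ with $r>0$ and $r\ne3/2-1/b$. Put $\bar r=\min\{r,\,3/2-1/b\}$ and $m=\lceil n^{1/(2b\bar r+b+1)}\rceil$. Then*
$$\big(\mathbb E\|\widehat f_{m,1/n}-f_\rho\|_\rho^2\big)^{1/2}\lesssim\varepsilon_n(\bar r).$$
*If also Assumption 4 holds, $f_\rho\ne0$ and $r>1/2$, this is smaller by a power of $n$ than the lower bound (3.5) for full KRR.*

**Remark 3.** Theorem 4.4(ii) shows that (3.4) is sharp up to the constant. Lemma 4.2(b) with $l=0$ shows the same for Theorem 3.5(ii). Since part (ii) of that theorem was deduced from part (i) without loss in the order, the inverse inequality is sharp too. At the single value $r=3/2-1/b$ we obtain only the bound $O(n^{\eta}\varepsilon_n(r))$ for every $\eta>0$, by using a slightly smaller exponent.

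**Remark 4.** Under Assumptions 1–2, the supremum of the qualifications that uniform subsampling can give to Tikhonov regularization is therefore $2-1/b$. For $b=2$ and a nonzero target with $r>1$, under Assumptions 3–4, full KRR cannot beat $n^{-2/5}$. The Nyström estimator in the example reaches $n^{-3/7}$ with about $n^{1/7}$ centres, and on no kernel in the class can it do better in the sense of Theorem 3.7.
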